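# THE SAMPLE COST OF UNNAMED AUGMENTATION CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Complementary augmentation channels can identify a signal although each changes only a few background directions. Adaptive Invariance PCA (AIPCA) pools such channels into two covariance matrices. We determine what this loses in a Gaussian model with one signal direction in $\mathbb R^d$, background in all orthogonal directions, equal view marginals, known scalar parameters, and one reference pair per source. For $K$ channels that flip disjoint blocks of $r$ directions, recovery takes order $dK$ sources when the channel names are observed, and order $dK^2$ from pooled second moments. With raw pairs but no names it takes $dK\Lambda$ sources, up to logarithmic factors, for an explicit $\Lambda\in[1,K]$. For fixed $r$ this last budget is $d^{2+\min(1,1/\beta)+o(1)}$, where $\beta$ is the augmentation-to-noise ratio. In that regime, AIPCA is optimal up to a constant among all methods without names if $\beta<1$, and an exhaustive-search estimator beats it polynomially if $\beta>1$. The lower bounds extend to all balanced portfolios. As $K\to\infty$, we also find the exact minimax risk of second-moment methods and a power at which AIPCA attains it.

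## 1 INTRODUCTION

An augmentation pipeline takes a *source*, draws a *channel* from a portfolio, and returns a transformed *view*. The pipeline knows which channel it drew. Invariance objectives usually discard this *name* and retain only the fact that two views share a source.

Anonymous (2026) shows that covering $m$ background directions, $r$ at a time, requires a reference and at least $K=m/r$ further channels. Flipping disjoint blocks attains this channel budget. The same paper proposes AIPCA, which combines the pooled covariance with a power of the pooled difference covariance. It does not determine how many sources a portfolio needs, or whether another estimator needs fewer. Both questions matter when channels are complementary, because pooling dilutes each channel's change by a factor $K$.

**Contributions.** We study the reference-pair schedules of Anonymous (2026, Appendix B.1), with a rank-one signal and Gaussian, equal-marginal views.

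First, we prove lower bounds for three kinds of learner, valid for every portfolio that covers the background evenly (Theorem 3.1). We match them on the sign-flip portfolio, up to logarithms in the middle row below (Theorem 3.2).

| The learner sees | Order of sources needed | For fixed $r$ |
|---|---|---|
| pairs and channel names | $dK$ | $d^2$ |
| pairs only | $dK\Lambda$, up to logarithms | $d^{2+\min(1,1/\beta)+o(1)}$ |
| sample covariance of the pairs | $dK^2$ | $d^3$ |

AIPCA attains the last row. The middle row limits every method that ignores names, whatever its objective, architecture, or running time.

Second, we sharpen the last row to an exact limiting risk as $K\to\infty$ (Theorem 5.1). An explicit power, always greater than one, makes AIPCA asymptotically minimax among all functions of the pair covariance.

### 1.1 Related work

Anonymous (2026) and Wu et al. (2025) compute the risks of particular spectral estimators. The minimax bound in the former concerns one fixed channel pair, for which the signal is unidentifiable. Our bounds allow complete coverage. Xiao et al. (2021) and Eastwood et al. (2023) use the identity of an augmentation to retain or separate style features. We measure its value for estimating the invariant feature.

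The closest statistical result is due to Romanov et al. (2022). For spherical Gaussian mixtures, they show that channel capacity determines when unlabeled samples are as useful as labeled ones. Our condition $\Lambda=1$ is an analogue for covariance mixtures. We also determine the sample exponent on the other side of that threshold, for a target that no component changes. The formula for $\Lambda$ has the form of the soft-covering exponent (Hayashi, 2011), and a transition at variance ratio two appears in sparse mixture detection (Cai et al., 2011). Waber et al. (2026) separate symmetry-aware from symmetry-agnostic learners in supervised multi-index models.

Our lower bounds start from an equivariant Cramér–Rao argument of the kind developed by Wahl (2021). They use a truncated second moment and a Gaussian form of the variance-drop inequality (Artstein et al., 2004). Optimality of weighted PCA in Gaussian spiked models is known (Behne & Reeves, 2022). Theorem 5.1 concerns the moments of a mixture, which are not Wishart matrices.

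**Notation.** We write $|\cdot|$ for Euclidean norm and $\|\cdot\|$ for operator norm. Constants $c,C>0$ may depend on the fixed amplitudes, noise parameters, target risk, and power. They do not depend on $d,r,K,N$ unless $r$ is declared fixed.

## 2 MODEL SETUP

Let $d=m+1$, and let $U=[u\ \ U_B]\in O(d)$ be unknown. Channel $e$ turns source $i$ into

$$X_i^{(e)}=s\,u z_i+s\,U_BC_eh_i+\varepsilon_i^{(e)},\qquad C_eC_e^{\mathrm T}=I_m. \tag{1}$$

Here $s>0$, and $z_i,h_i$ are independent standard Gaussians. The noise is centered Gaussian and independent of them. It has covariance $\sigma^2I$ in each view and cross-covariance $\sigma^2(1-\chi^2)I$ between views, with $\sigma>0$ and $0<\chi\le1$. Every view has law $N(0,(s^2+\sigma^2)I)$. The actions $C_e$ and the scalar parameters are known.

**Assumption 2.1 (Balanced reference pairs).** Each of $N$ independent sources supplies $(X_i^{(0)},X_i^{(e_i)})$. The name $e_i$ is drawn independently from a finitely supported law $\pi$ on nonreference channels. The projector $P_e$ onto $\operatorname{range}(C_e-C_0)$ has rank $r$, and

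$$\mathbb E_\pi P_e=I_m/K,\qquad K=m/r.$$

The *sign-flip portfolio* has $K$ equally likely channels with mutually orthogonal $P_e$. For $q>0$ and $s^2=g^2+q^2$, its actions are

$$C_0=s^{-1}[\,gI\ \ qI\,],\qquad C_e=s^{-1}[\,gI\ \ q(I-2P_e)\,].$$

Put $v=\sigma^2\chi^2$ and $w=2(s^2+\sigma^2)-v$, and standardize the sum and difference:

$$x_i=\frac{X_i^{(0)}+X_i^{(e_i)}}{\sqrt{2w}},\qquad y_i=\frac{X_i^{(0)}-X_i^{(e_i)}}{\sqrt{2v}}.$$

When $P_e$ acts on $\mathbb R^d$, it means $U_BP_eU_B^{\mathrm T}$. For sign flips, $x$ and $y$ are independent given $e$, with

$$x\sim N(0,I-\eta P_e),\qquad y\sim N(0,I+\beta P_e),\qquad \beta=\frac{2q^2}{v},\quad \eta=\frac{2q^2}{w}. \tag{2}$$

Note that $0<\eta<\min(1,\beta)$.

Let $\widehat C_x,\widehat C_y$ be the sample second moments of $x,y$. The two matrices used by AIPCA are $\widehat D=(w\widehat C_x+v\widehat C_y)/2$ and $\widehat S=v\widehat C_y$. At power $\alpha$ it returns a unit vector $z$ minimizing $z^{\mathrm T}\widehat S^\alpha z/z^{\mathrm T}\widehat Dz$. Power $\infty$ denotes difference PCA, the bottom eigenvector of $\widehat S$.

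The risk of a unit estimate is $\mathbb E\{1-(\widehat u^{\mathrm T}u)^2\}$. We consider its minimax value over $U$ in three experiments:

- $\mathcal R_{\rm named}$ uses all $(x_i,y_i,e_i)$.
- $\mathcal R_{\rm unnamed}$ uses all $(x_i,y_i)$.
- $\mathcal R_{\rm mom}$ uses only the $2d\times2d$ sample second moment of $(x_i,y_i)$.

For fixed $\epsilon\in(0,1)$, the *sample budget* $N_\bullet$ is the least $N$ with $\mathcal R_\bullet\le\epsilon$.

Unnamed pairs also belong to the two-view model of Anonymous (2026), since the name can be absorbed into a non-Gaussian background factor. AIPCA and its source-wise validation therefore apply to them without modification.

## 3 FROM CHANNEL BUDGETS TO SAMPLE BUDGETS

We first bound what any balanced portfolio can reveal, and then show that sign flips attain the bounds.

### 3.1 Attribution and the lower bounds

Let $L_e$ be the density of $(x,y)$ given $e$, divided by the standard Gaussian density. Define the *attribution rate*

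$$p=\mathbb E\,\frac{L_e}{L_e+K}, \tag{3}$$

where $e$ is the channel that produced the pair. Informally, $p$ measures how often the true channel stands out among $K$ competitors.

**Theorem 3.1 (Lower bounds for balanced portfolios).** Under Assumption 2.1, for every $d\ge3$ and $N\ge1$,

$$\mathcal R_\bullet\ge\frac{1-2/d}{1+CI_\bullet},$$

where

$$I_{\rm named}=\frac N{dK},\qquad I_{\rm unnamed}=\frac{Np\log^2d}{dK},\qquad I_{\rm mom}=\frac N{dK^2}+\frac1K.$$

These bounds hold even for the average risk under Haar-distributed $U$.

### 3.2 The budgets of the sign-flip portfolio

For sign flips, $\mathbb EL_e^t=e^{r\psi(t)}$, where

$$\psi(t)=-\tfrac t2\log\{(1+\beta)(1-\eta)\}-\tfrac12\log\{(1-t\beta)(1+t\eta)\}$$

for $0\le t<1/\beta$, and $\psi(t)=\infty$ for $t\ge1/\beta$. Set

$$\Lambda=\max_{0\le t\le1}K^te^{-r\psi(t)}\in[1,K]. \tag{4}$$

**Theorem 3.2 (Three sample budgets).** For the sign-flip portfolio, all sufficiently large $d$, and every $r$ dividing $m$,

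$$N_{\rm named}\asymp dK,\qquad N_{\rm mom}\asymp dK^2,\qquad
\frac{c\,dK\Lambda}{\log^2d}\le N_{\rm unnamed}\le C\,dK\Lambda\log^{24}d.$$

AIPCA at any fixed $\alpha\in(0,\infty]$ has risk at most $\epsilon$ with $CdK^2$ sources.

By convexity, $\Lambda=1$ exactly when $r\psi'(0)\ge\log K$. Here $\psi'(0)$ is the Kullback–Leibler divergence supplied by one flipped coordinate. Once $r$ exceeds a constant multiple of $\log K$, hiding the names costs only logarithms, while pooling still costs a factor $K$. Narrow channels behave differently.

**Corollary 3.3 (A transition in augmentation strength).** For the sign-flip portfolio with $r$ fixed and $d\to\infty$, we have $N_{\rm named}\asymp d^2$ and $N_{\rm mom}\asymp d^3$. Moreover,

$$N_{\rm unnamed}\asymp d^3\quad\text{if }\beta<1,\qquad\qquad N_{\rm unnamed}=d^{2+1/\beta+o(1)}\quad\text{if }\beta\ge1.$$

For example, take $s=\sigma=\chi=1$ and compare $(r,q^2)=(4,1/4)$ with $(r,q^2)=(1,1)$. The two portfolios have the same population pair covariance, and hence the same coverage matrix. Their unnamed budgets are $d^3$ and $d^{5/2+o(1)}$. Coverage therefore does not determine even the exponent of the sample budget.

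Validation over a fixed finite grid cannot remove this gap. Under Haar-distributed $U$, each full-data AIPCA candidate has expected squared overlap at most $2/d+CI_{\rm mom}$. The squared overlap of any selected candidate is at most the sum over the grid.

## 4 LEARNING WITHOUT CHANNEL NAMES

The estimator behind Theorem 3.2 guesses the channel blocks and weights each pair by its agreement with a guess. Accurate blocks alone do not suffice. A rotation that moves each of $m$ background axes by $O(m^{-1/2})$ can move their common normal by a right angle. We therefore use weighted moments whose expectations annihilate the signal, even when the guess is wrong.

### 4.1 Attribution weights and corrected moments

Put $r'=\min(r,\lceil C_0\log d\rceil)$, with $C_0$ from Lemma A.3, and $\theta=\beta/(1+\beta)$. For $W\in\mathbb R^{d\times r'}$ with orthonormal columns, define

$$L_W=\{(1+\beta)(1-\eta)\}^{-r'/2}\exp\Big\{\frac\theta2|W^{\mathrm T}y|^2-\frac{\eta}{2(1-\eta)}|W^{\mathrm T}x|^2\Big\},\qquad \omega_W=\frac{L_W}{L_W+K}.$$

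With derivatives taken in $y$, the corrected moment is

$$\Psi_W=(yy^{\mathrm T}-I)\omega_W-y\nabla\omega_W^{\mathrm T}-\nabla\omega_W\,y^{\mathrm T}+\nabla^2\omega_W.$$

Appendix C.2 shows that, for every $W$,

$$\mathbb E[\Psi_W\mid e]=\mathbb E[\omega_W(\theta P_e+\theta^2P_eyy^{\mathrm T}P_e)\mid e]. \tag{5}$$

Thus $\mathbb E\Psi_W$ is block diagonal in the true channel blocks and vanishes on $u$.

### 4.2 Search and refitting

Let $p'$ be (3) computed with $r'$ flipped coordinates and the same $K$. Write

$$l=\log d,\qquad \mu=\theta p'/K,\qquad \delta=l^{-7}.$$

If $p'K<l^8$, return difference PCA. Otherwise, split the sources equally, and let $\widehat M_W,\widehat M'_W$ be the averages of $\Psi_W$ over the two halves.

1. Search for $V=[V_1\ \cdots\ V_K]\in\mathbb R^{d\times m}$ with orthonormal columns and blocks of width $r$. Require, for every $j$ and every $W$ consisting of $r'$ columns of $V_j$,
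$$V_j^{\mathrm T}\widehat M_WV_j\succeq\tfrac34\mu I_r,\qquad \|\widehat M_W(I-V_jV_j^{\mathrm T})\|\le2\delta\mu. \tag{6}$$
If no such $V$ exists, return any unit vector.
2. Independently for each $j$, form $W_j$ from a uniformly random set of $r'$ columns of $V_j$.
3. Return a unit vector orthogonal to the $m$ columns of
$$\widehat\Phi=[\widehat M'_{W_1}V_1\ \cdots\ \widehat M'_{W_K}V_K].$$

Step 1 is an exhaustive search, and we do not claim a polynomial-time implementation.

## 5 EXACT MOMENT RISK AND THE BEST POWER

Among second-moment methods, a correctly chosen power leaves no asymptotic room for improvement.

**Theorem 5.1 (Exact risk from second moments).** For the sign-flip portfolio, let $K\to\infty$ and $N/(dK^2)\to\nu\in(0,\infty)$. Then

$$\mathcal R_{\rm mom}\longrightarrow\min(1,1/\lambda),\qquad \lambda=\nu(\beta^2+\eta^2).$$

For fixed $\alpha\in(0,\infty)$, the risk of AIPCA tends to $\min(1,1/\lambda_\alpha)$, where

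$$\lambda_\alpha=\frac{\nu\,\alpha^2\beta^2(\beta+\eta)^2}{\beta^2+\{\alpha(\beta+\eta)-\eta\}^2}.$$

It attains the minimax limit at

$$\alpha_*=\frac{\beta^2+\eta^2}{\eta(\beta+\eta)}=\frac{v^2+w^2}{v(v+w)}>1.$$

This power does not depend on $\nu$, $r$, or the flip amplitude $q$. For $s=\sigma=\chi=1$ it equals $5/2$.

## 6 CONCLUSIONS AND DISCUSSION

For complementary sign flips, the channel count $K$ enters the sample budget once when names are kept and twice when moments are pooled. Raw unnamed pairs recover part of this loss, and (4) says how much.

The analysis assumes Gaussian factors, one signal direction, no additional noise-only directions, and one pair per source. It does not cover sources that supply a view from every channel. The logarithmic factors have not been optimized. Whether the unnamed budget can be attained in polynomial time remains open.

## SUPPLEMENTARY MATERIAL

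**Guide to the proofs.** Appendix A collects model facts. Appendix B proves Theorem 3.1, Appendix C proves Theorem 3.2 and Corollary 3.3, and Appendix D proves Theorem 5.1.

We use Bernstein's inequality, sphere nets, and the Davis–Kahan theorem in their standard forms (Vershynin, 2018). In particular, take $N$ i.i.d. vectors with bounded sub-Gaussian norm, and let $t$ be at least their dimension. Their sample second moment has operator-norm error at most $C(\sqrt{t/N}+t/N)$ with probability at least $1-2e^{-t}$.

Throughout, $\mathbb E_0$ denotes standard Gaussian expectation and $\mathbb E_e$ denotes expectation given channel $e$.

## A PAIR LAWS AND ATTRIBUTION

Write $\xi=(u^{\mathrm T}x,u^{\mathrm T}y)$, $\zeta=(U_B^{\mathrm T}x,U_B^{\mathrm T}y)$, and $Q_e=P_e\oplus P_e$.

**Lemma A.1 (Pair law).** Under Assumption 2.1, $\xi\sim N(0,I_2)$ is independent of $(e,\zeta)$. Given $e$, we have $\zeta\sim N(0,\Sigma_e)$ with

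$$cI\preceq\Sigma_e\preceq CI,\qquad \Sigma_e-I=Q_e(\Sigma_e-I)Q_e.$$

*Proof.* The claim about $\xi$ follows from the normalization. Put $\Delta=C_0-C_e$ and $F=C_0+C_e$. Equal marginals give $FF^{\mathrm T}=4I-\Delta\Delta^{\mathrm T}$ and $F\Delta^{\mathrm T}=-\Delta F^{\mathrm T}$. The diagonal blocks of $\Sigma_e-I$ are therefore $-s^2\Delta\Delta^{\mathrm T}/(2w)$ and $s^2\Delta\Delta^{\mathrm T}/(2v)$. Its cross block is $s^2F\Delta^{\mathrm T}/(2\sqrt{vw})$. All have row and column spaces in $\operatorname{range}(\Delta)$. The noise gives the lower bound on $\Sigma_e$, and $\|F\|,\|\Delta\|\le2$ gives the upper bound. For sign flips these blocks yield (2). □

Consequently $L_e$ depends only on $Q_e\zeta$, and

$$a_e:=\nabla_\zeta\log L_e=(I-\Sigma_e^{-1})\zeta,\qquad |a_e|\le C|Q_e\zeta|. \tag{7}$$

**Lemma A.2 (Variance drop).** Let $Q_j$ be orthogonal projectors, and let $\pi_j\ge0$ satisfy $\sum_j\pi_jQ_j\preceq\kappa I$. For a standard Gaussian vector $\zeta$, let $F_j$ be centered, square-integrable, possibly vector-valued functions of $Q_j\zeta$. Then

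$$\mathbb E_0\Big|\sum_j\pi_jF_j\Big|^2\le\kappa\sum_j\pi_j\mathbb E_0|F_j|^2.$$

*Proof.* Let $\Gamma_j$ be conditional expectation given $Q_j\zeta$. On the Hermite space of degree $k\ge1$, it acts as $Q_j^{\otimes k}\preceq Q_j\otimes I^{\otimes(k-1)}$. Hence $\sum_j\pi_j\Gamma_j\preceq\kappa$ on centered functions. For $F=\sum_j\pi_jF_j$, Cauchy–Schwarz gives

$$\|F\|_{L^2}^2=\sum_j\pi_j\langle F_j,\Gamma_jF\rangle\le\Big(\sum_j\pi_j\|F_j\|_{L^2}^2\Big)^{1/2}\sqrt\kappa\,\|F\|_{L^2}.\qquad\square$$

**Lemma A.3 (The attribution rate).** Always $p\ge1/(1+K)\ge1/d$. For sign flips and large $d$, there is $C_0$ such that $r\ge C_0\log d$ implies $p\ge1/4$. For every $r$,

$$\Lambda\le1/p\le C\Lambda\log^2d.$$

*Proof.* Apply Jensen's inequality to $p=\mathbb E_\pi\mathbb E_0[L_e^2/(L_e+K)]$ for the first claim. For sign flips, $\log L_e$ has mean $r\psi'(0)>0$ and variance $O(r)$. Chebyshev's inequality gives $\mathbb P(L_e\ge K)\ge1/2$ when $r\ge C_0\log d$, proving the second claim.

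The inequality $L/(L+K)\le(L/K)^t$ for $t\in[0,1]$ gives $p\le1/\Lambda$. For the reverse bound we may assume $r<C_0\log d$. Let $t$ attain (4), and tilt the law of the pair by $L_e^t$. With $X=\log(L_e/K)$,

$$p=\Lambda^{-1}\,\mathbb E_{\rm tilt}\,\frac{e^{(1-t)X}}{1+e^X}.$$

Under the tilt, $X$ is a constant plus $AY-A'Y'$. Here $Y,Y'$ are independent $\chi_r^2$ variables, $A=\beta/\{2(1-t\beta)\}$, and $A'=\eta/\{2(1+t\eta)\}\le1$.

The mean of $X$ is $\bar X=r\psi'(t)-\log K$. By optimality, $\bar X=0$ if $0<t<1$, while $\bar X\ge0$ if $t=0$ and $\bar X\le0$ if $t=1$. In each case the integrand is at least $c$ on $\{|X-\bar X|\le1\}$. Also $A\le C\log d$, since $\bar X\le0$ whenever $t>0$.

The $\chi_r^2$ density is at least $c/\sqrt r$ on $[r-\frac12,r+\frac12]$. The event therefore has tilted probability at least $c/\{r(1+A)\}\ge c/\log^2d$. □

## B LOWER BOUNDS

### B.1 A rotation identity and named pairs

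Give $U=[u,u_1,\dots,u_m]$ the Haar law. For each $j$, rotate $(u,u_j)$ to $(u\cos t+u_j\sin t,\ u_j\cos t-u\sin t)$. The likelihood score at $t=0$ is

$$\mathsf s_j=-\sum_i\xi_i^{\mathrm T}a_i^{(j)}.$$

Here $a_i^{(j)}\in\mathbb R^2$ contains the $j$th $x$- and $y$-coordinates of $a_i$. With names, $a_i=a_{e_i}(\zeta_i)$. Without names, $a_i=\nabla\log\bar L(\zeta_i)$, where $\bar L=\mathbb E_\pi L_e$.

For a statistic $T$, put

$$\mathsf s=\sum_j\mathsf s_ju_j,\qquad \mathsf s_T=\mathbb E[\mathsf s\mid T,U],\qquad \mathcal I_T=\mathbb E|\mathsf s_T|^2.$$

**Lemma B.1.** Every bounded matrix function $A(T)$ satisfies

$$\mathbb E[\operatorname{tr}A-d\,u^{\mathrm T}Au+\mathsf s_T^{\mathrm T}Au]=0. \tag{8}$$

Every unit estimator $\widehat u(T)$ has average risk at least $(1-2/d)/(1+\mathcal I_T/d^2)$.

*Proof.* By Haar invariance, $\int\mathbb E_U[u_j^{\mathrm T}Au]\,dU$ is unchanged by the rotation. The densities are finite mixtures of nondegenerate Gaussians, so we may differentiate under the integrals. This gives

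$$\mathbb E[u_j^{\mathrm T}Au_j-u^{\mathrm T}Au+\mathsf s_j\,u_j^{\mathrm T}Au]=0.$$

Sum over $j$ and condition on $(T,U)$ to obtain (8).

Now take $A=\widehat u\widehat u^{\mathrm T}$ and $\rho=\mathbb E(\widehat u^{\mathrm T}u)^2$. Since $\mathsf s_T\perp u$, Cauchy–Schwarz and Jensen give $(d\rho-1)^2\le\mathcal I_T\,\rho(1-\rho)$. Thus $d^2\rho-2d\le\mathcal I_T(1-\rho)$, which rearranges to the claim. □

Because $\xi_i$ is standard Gaussian and independent of $a_i$, we have $\mathbb E|\mathsf s|^2=N\mathbb E|a_1|^2$. With names, (7) bounds this by $CNr$. Since $r/d\le1/K$, the first bound of Theorem 3.1 follows.

### B.2 Unnamed pairs

Define

$$\widetilde p=\mathbb E\big[(1+|Q_e\zeta|^2/r)^2\min(1,L_e/K)\big].$$

The variable $|Q_e\zeta|^2/r$ has bounded subexponential norm. Truncating it at $C\log d$ and using $p\ge1/d$ gives $\widetilde p\le Cp\log^2d$.

**Proposition B.2 (Information in an unnamed pair).** Under Assumption 2.1,

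$$J:=\mathbb E_0\big[|\nabla\bar L|^2/\bar L\big]\le Cr\widetilde p.$$

*Proof.* Cauchy–Schwarz gives $|\nabla\bar L|^2/\bar L\le\mathbb E_\pi[|a_e|^2L_e]$, so $J\le Cr$. We may therefore assume $\widetilde p\le1/4$.

Set $L_e^-=L_e\mathbf 1\{L_e\le K\}$ and $L_e^+=L_e-L_e^-$. Then $\nabla\bar L=g^-+g^+$, with $g^\pm=\mathbb E_\pi[a_eL_e^\pm]$. The same Cauchy–Schwarz step gives

$$\mathbb E_0\big[|g^+|^2/\bar L\big]\le\mathbb E\big[|a_e|^2\mathbf 1\{L_e>K\}\big]\le Cr\widetilde p.$$

Each $a_eL_e^-$ is odd, and hence centered. Lemma A.2 with $\kappa=1/K$ yields

$$\mathbb E_0|g^-|^2\le\mathbb E\big[|a_e|^2(L_e/K)\mathbf 1\{L_e\le K\}\big]\le Cr\widetilde p.$$

This controls $|g^-|^2/\bar L$ outside the event $\mathcal B=\{\bar L\le1/2\}$.

Under $\mathbb P_0$, the variable $\mathbb E_\pi L_e^-\le\bar L$ has mean at least $1-\widetilde p\ge3/4$. By Lemma A.2, its variance is at most $\widetilde p$. Thus $\mathbb P_0(\mathcal B)\le16\widetilde p$.

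Finally, $|g^-|^2/\bar L\le F:=\mathbb E_\pi[|a_e|^2L_e^-]$. We have $\mathbb E_0F\le Cr$, and Lemma A.2 gives $\operatorname{Var}_0F\le Cr^2\widetilde p$. Hence

$$\mathbb E_0[F\mathbf 1_{\mathcal B}]\le(\mathbb E_0F)\,\mathbb P_0(\mathcal B)+\{\operatorname{Var}_0(F)\,\mathbb P_0(\mathcal B)\}^{1/2}\le Cr\widetilde p.\qquad\square$$

Lemma B.1 with $\mathcal I_T=NJ$ now gives

$$\mathcal R_{\rm unnamed}\ge\frac{1-2/d}{1+CN\widetilde p/(dK)}, \tag{9}$$

which implies the second bound of Theorem 3.1.

### B.3 Second moments

Let $T$ be the pair second moment, and use the named score. Put $\bar\Sigma=\mathbb E_\pi\Sigma_e$ and $G=I-\bar\Sigma^{-1}$. Lemma A.1 and balance give $\|G\|\le C/K$. Write $a_i=G\zeta_i+a_i'$. Then

$$\mathbb E[\zeta_ia_i'^{\mathrm T}]=\bar\Sigma-I-\bar\Sigma G=0,\qquad \mathbb E|a_i'|^4\le Cr^2.$$

Split $\mathsf s=\mathsf s^G+\mathsf s'$ accordingly. The first term is a function of $(T,U)$. We claim that

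$$\mathbb E|\mathsf s^G|^2\le CNm/K^2,\qquad \mathbb E|\mathsf s_T-\mathsf s^G|^2\le Cmr. \tag{10}$$

The first inequality is immediate. For the second, let $Z,\Xi,A'$ have rows $\zeta_i,\xi_i,a_i'$, and let $\Pi$ project onto the column space of $Z$.

Condition on $U$, the names, $Z$, $\Pi\Xi$, and $\Xi^{\mathrm T}\Xi$. These determine $T$. The reflection $\Xi\mapsto(2\Pi-I)\Xi$ preserves them and the joint law, so the conditional mean of $\Xi$ is $\Pi\Xi$. Jensen's inequality then gives

$$\mathbb E|\mathsf s_T-\mathsf s^G|^2\le\mathbb E\|\Pi A'\|_{\rm F}^2.$$

If $N\le Cm$, this is at most $\mathbb E\|A'\|_{\rm F}^2\le Cmr$. Otherwise $Z^{\mathrm T}Z\succeq cNI$ except with probability $2e^{-cN}$. On the good event, $\|\Pi A'\|_{\rm F}^2\le C\|Z^{\mathrm T}A'\|_{\rm F}^2/N$. The summands of $Z^{\mathrm T}A'$ are independent and centered, so

$$\mathbb E\|Z^{\mathrm T}A'\|_{\rm F}^2=N\,\mathbb E\big[|\zeta_1|^2|a_1'|^2\big]\le CNmr.$$

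By Cauchy–Schwarz, the exceptional event contributes at most $CNre^{-cN/2}\le Cr$. This proves (10).

Consequently $\mathcal I_T/d^2\le CI_{\rm mom}$, which completes the proof of Theorem 3.1. □

## C ATTAINING THE BUDGETS

We now work with sign flips. The following observation is used twice. Suppose $\Phi\in\mathbb R^{d\times m}$ has columns in $u^\perp$ and smallest singular value $\sigma_{\min}(\Phi)>0$. Its range is then $u^\perp$, so any unit $\widehat u$ with $\widehat\Phi^{\mathrm T}\widehat u=0$ satisfies

$$\{1-(\widehat u^{\mathrm T}u)^2\}^{1/2}\le\|\widehat\Phi-\Phi\|/\sigma_{\min}(\Phi). \tag{11}$$

### C.1 AIPCA and named pairs

*AIPCA.* The population matrices are $D=(s^2+\sigma^2)I$ and $S=v\{I+\beta(I-uu^{\mathrm T})/K\}$. Thus $D^{-1/2}S^\alpha D^{-1/2}$ has bottom eigenvector $u$ and gap at least $c/K$.

For $N\ge Cd$, both sample matrices have error $O(\sqrt{d/N})$ with probability at least $1-4e^{-d}$. Fixed powers are operator-norm Lipschitz on matrices with spectra in a compact subinterval of $(0,\infty)$. Davis–Kahan therefore gives risk at most $CdK^2/N+4e^{-d}$. Mapping the eigenvector back by $\widehat D^{-1/2}$ changes its direction by only $O(\sqrt{d/N})$. The same argument applied to $\widehat S$ covers $\alpha=\infty$.

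*Named pairs.* Let $N=4nK$ with $n\ge Cd$. With probability $1-o(1)$, every channel occurs at least $2n$ times. For channel $e$, let $\widehat V_e$ contain the top $r$ eigenvectors of the second moment of its first $n$ vectors $y_i$. With probability $1-o(1)$, we have $\sigma_{\min}(P_e\widehat V_e)\ge1/2$ for all $e$.

Let $\widehat C_e$ be the second moment of the next $n$ such vectors, and set

$$\widehat\Phi=[(\widehat C_e-I)\widehat V_e]_{e\le K},\qquad \Phi=[\beta P_e\widehat V_e]_{e\le K}.$$

The blocks of $\Phi$ have orthogonal ranges, so $\sigma_{\min}(\Phi)\ge\beta/2$.

Fix unit vectors $z\in\mathbb R^d$ and $z'=(z'_e)\in\mathbb R^m$. Given the names and the $\widehat V_e$, the variable $z^{\mathrm T}(\widehat\Phi-\Phi)z'$ is a sum of independent centered terms. Channel $e$ supplies $n$ of them, each with subexponential norm at most $C|z'_e|/n$. Bernstein's inequality and sphere nets give $\|\widehat\Phi-\Phi\|\le C\sqrt{d/n}$ with probability $1-o(1)$. By (11), the risk is at most $CdK/N+o(1)$.

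### C.2 Unnamed pairs

**Proposition C.1.** For large $d$, the estimator of Section 4 has risk at most $\epsilon$ using at most $CdKl^{22}/p$ sources.

*Proof.* Lemma A.3 gives $p'\ge p/4$ and $\mu\ge c/d^2$. If $p'K<l^8$, difference PCA needs only $CdK^2\le CdKl^8/p$ sources. Assume henceforth that $p'K\ge l^8$, so that

$$K^{-2}\le C\mu l^{-8}. \tag{12}$$

Use $n=\lceil Cdl^{22}/\mu\rceil$ sources in each half.

*Step 1: population moments.* Drop the subscript from $\omega_W$, and put $R=1+|W^{\mathrm T}x|^2+|W^{\mathrm T}y|^2$. Differentiation gives

$$\nabla\omega=\theta\omega(1-\omega)WW^{\mathrm T}y,\qquad \nabla^2\omega=WHW^{\mathrm T}\ \text{ with }\ \|H\|\le\omega R.$$

With $\phi$ the standard Gaussian density, $\Psi_W=\phi(y)^{-1}\nabla^2\{\phi(y)\omega\}$. Integrating twice by parts gives $\mathbb E_e\Psi_W=\mathbb E_0[\omega\nabla^2L_e]$, which is (5). Applying Stein's identity to $P_ey$ in (5) gives

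$$M_{W,e}:=K^{-1}\mathbb E_e\Psi_W=K^{-1}\big\{\beta(\mathbb E_e\omega)P_e+\beta^2P_e(\mathbb E_e\nabla^2\omega)P_e\big\}. \tag{13}$$

Write $M_W=\sum_eM_{W,e}=\mathbb E\Psi_W$. Since $\omega\le L_W/K$,

$$p_0:=\mathbb E_0\omega\le1/K,\qquad \mathbb E_0\omega^2\le p'/K.$$

Let $O_e=W^{\mathrm T}P_eW$ and $t_e=\operatorname{tr}O_e$, so that $\sum_et_e\le r'$. Given $e$, the vectors $W^{\mathrm T}x$ and $W^{\mathrm T}y$ are independent, with covariances $I-\eta O_e$ and $I+\beta O_e$. The weight decreases with the length of the first and increases with the length of the second. As $O_e\preceq I$, a monotone coupling gives $\mathbb E_e\omega\le p'$.

Under each channel and under $\mathbb P_0$, we have $R\le Cl$ except with probability $d^{-40}$. On this event, the log density ratio of $(W^{\mathrm T}x,W^{\mathrm T}y)$ between $\mathbb P_e$ and $\mathbb P_0$ is $O(lt_e)$.

Call $e$ *light* for $W$ if $t_e\le1/l$, and *heavy* otherwise. At most $r'l\le Cl^2$ channels are heavy. For a light channel the density ratio is $1+O(lt_e)$ on $\{R\le Cl\}$. Using $\|P_eW\|^2\le t_e$ in (13), we obtain

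$$\|M_{W,e}-\beta p_0P_e/K\|\le Clt_e/K^2+Cd^{-10}\qquad(e\text{ light}). \tag{14}$$

Light channels also have $\mathbb E_e\omega^2\le Cp'/K$. Every channel has $\mathbb E_e\omega^2\le p'$ and $\mathbb E_e[\omega R]\le Clp'$. Uniformly in $W$, therefore,

$$\|M_W\|\le Cl\mu,\qquad \mathbb E\omega_W^2\le Cl^2\mu. \tag{15}$$

*Step 2: uniform concentration.* For unit $z$, we have $|z^{\mathrm T}\Psi_Wz|\le\omega Y$, where $Y=C\{(z^{\mathrm T}y)^2+R\}$ has subexponential norm $O(l)$. Splitting at $Y=Cl^2$ and using (15) gives

$$\mathbb E|z^{\mathrm T}\Psi_Wz|^k\le k!\,(Cl^2)^k\,l^2\mu\qquad(k\ge2).$$

By Bernstein's inequality, the sample average deviates from its mean by $\delta\mu/4$ with probability at most $2\exp(-cn\delta^2\mu/l^6)$.

The map $W\mapsto\Psi_W$ has Lipschitz constant at most $C(1+|x|^2+|y|^2)^2$. This constant has mean $O(d^2)$, so its sample average is at most $d^3$ with probability $1-o(1)$.

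Take a $d^{-6}$-net for $W$ and a $1/4$-net for $z$. Their product has at most $\exp(Cdl^2)$ points. Our choice of $n$ gives, with probability $1-o(1)$,

$$\sup_W\|\widehat M_W-M_W\|\le\delta\mu. \tag{16}$$

For $W$ inside the true block $j$, identity (5) gives $M_{W,j}\succeq\mu P_j$. For $e\ne j$, we have $M_{W,e}=\beta p_0P_e/K$, whose norm is at most $\delta\mu$ by (12). Thus the true blocks pass (6) on the event (16).

Conversely, let $V$ be any accepted frame, and write $M_j=M_{W_j}$ and $\Pi_j=V_jV_j^{\mathrm T}$. On (16),

$$V_j^{\mathrm T}M_jV_j\succeq\tfrac12\mu I,\qquad \|M_j(I-\Pi_j)\|\le3\delta\mu. \tag{17}$$

*Step 3: an accepted frame covers the background.* Put $\Phi=[M_jV_j]_{j\le K}$. Its columns lie in $u^\perp$ by (5). We show that $\sigma_{\min}(\Phi)\ge\mu/4$.

Let $t_{ej}=\operatorname{tr}(W_j^{\mathrm T}P_eW_j)$. Given $V$ and $e$, the variables $t_{ej}/r'$ are independent and lie in $[0,1]$. Their means sum to at most one. Chernoff's inequality gives $\sum_jt_{ej}\le3r'l$ for all $e$, with probability $1-o(1)$. On this event, each channel is heavy for at most $Cl^3$ indices $j$.

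Split $M_j=M_j^{\rm h}+M_j^{\rm l}$ into its heavy and light channels, and split $\Phi$ accordingly. Recall the Schur test: a block matrix has norm at most the geometric mean of the largest row sum and the largest column sum of its block norms.

By (14), $\Phi^{\rm l}$ is obtained from $(\beta p_0/K)(I-uu^{\mathrm T})V$ by deleting the heavy blocks and perturbing each remaining block $(e,j)$ by at most $Clt_{ej}/K^2+Cd^{-10}$. The Schur test and (12) give

$$\|\Phi^{\rm l}\|\le Cl^3/K^2=o(\mu).$$

Now consider the Gram matrix of $\Phi^{\rm h}$. Since $\|M_j^{\rm l}\|\le C/K^2$, its diagonal blocks satisfy

$$V_j^{\mathrm T}(M_j^{\rm h})^2V_j\succeq(V_j^{\mathrm T}M_j^{\rm h}V_j)^2\succeq(0.4\mu)^2I.$$

Its $(k,j)$ block vanishes unless $k$ and $j$ share a heavy channel. For each $j$, this leaves at most $Cl^5$ indices $k$. For $k\ne j$, block diagonality, (15), (17), and $\Pi_k=\Pi_k(I-\Pi_j)$ give

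$$\|M_k^{\rm h}M_j^{\rm h}\|\le\|M_kM_j\|\le\|M_k(I-\Pi_k)\|\,\|M_j\|+\|M_k\|\,\|\Pi_kM_j\|\le Cl\delta\mu^2.$$

The off-diagonal part thus has norm at most $Cl^6\delta\mu^2=o(\mu^2)$. Hence $\sigma_{\min}(\Phi^{\rm h})\ge\mu/3$ and $\sigma_{\min}(\Phi)\ge\mu/4$.

*Step 4: refitting error.* Condition on $V$ and the $W_j$, and write $\omega_j,R_j$ for the quantities attached to $W_j$. The matrix $\widehat\Phi$ averages $n$ independent copies of

$$\mathsf X=[\Psi_{W_j}V_j]_{j\le K}=yf^{\mathrm T}+V\operatorname{diag}(B_1,\dots,B_K),$$

whose mean is $\Phi$. Here $f=(f_j)$, and

$$f_j=V_j^{\mathrm T}(\omega_jy-\nabla\omega_j),\qquad B_j=-\omega_jI-V_j^{\mathrm T}\nabla\omega_j\,y^{\mathrm T}V_j+V_j^{\mathrm T}\nabla^2\omega_jV_j.$$

These satisfy $|f_j|\le2\omega_j|V_j^{\mathrm T}y|$ and $\|B_j\|\le C\omega_j(R_j+\sqrt{R_j}\,|V_j^{\mathrm T}y|)$.

Truncate $R_j$ and squared unit projections of $y$ at $Cl$, and truncate $|V_j^{\mathrm T}y|^2$ at $Crl$. Then (15) gives, for unit $z\in\mathbb R^d$ and any $z_j'\in\mathbb R^r$,

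$$\mathbb E\big[|f|^2(z^{\mathrm T}y)^2\big]\le Cdl^4\mu,\qquad \mathbb E\|B_j\|^2\le Cdl^4\mu,\qquad \mathbb E(f_j^{\mathrm T}z_j')^2\le Cl^3\mu|z_j'|^2.$$

It remains to control correlations between the $f_j$. Given $e$, each $f_j$ is a function of $(V_j^{\mathrm T}x,V_j^{\mathrm T}y)$ that is odd in $y$, and hence centered. Let $\Sigma$ be the conditional covariance of $(x,y)$, and put $\bar V_j=V_j\oplus V_j$. After whitening, the relevant projectors are

$$\Sigma^{1/2}\bar V_j(\bar V_j^{\mathrm T}\Sigma\bar V_j)^{-1}\bar V_j^{\mathrm T}\Sigma^{1/2}.$$

Their sum is at most $\{(1+\beta)/(1-\eta)\}I$. Apply Lemma A.2 and then average over $e$. For unit $z'\in\mathbb R^m$, this gives $\mathbb E(f^{\mathrm T}z')^2\le Cl^3\mu$. Truncating $|y|^2$ at $Cd$ now yields

$$\max\{\|\mathbb E\mathsf X\mathsf X^{\mathrm T}\|,\|\mathbb E\mathsf X^{\mathrm T}\mathsf X\|\}\le Cdl^4\mu.$$

Also $\|\mathsf X\|\le C(1+|y|^2)$ and $n$ is polynomial in $d$, so $\mathbb E\max_i\|\mathsf X_i\|^2\le Cd^2$.

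For independent centered matrices $S_i$ with dimensions at most $d$, Tropp (2016) proves

$$\mathbb E\Big\|\sum_iS_i\Big\|\le C\sqrt{l\,\mathsf v}+Cl\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2},$$

where $\mathsf v=\max\{\|\sum_i\mathbb ES_iS_i^{\mathrm T}\|,\|\sum_i\mathbb ES_i^{\mathrm T}S_i\|\}$. Therefore

$$\mathbb E\|\widehat\Phi-\Phi\|\le C\sqrt{dl^5\mu/n}+Cdl/n=o(\mu).$$

Step 3 and (11) show that the risk tends to zero. □

### C.3 The three budgets

*Proof of Theorem 3.2.* Theorem 3.1 and Lemma A.3 give the named and unnamed lower bounds. The moment lower bound follows from Theorem 3.1 when $K$ exceeds a constant depending on $\epsilon$. For bounded $K$, use $N_{\rm mom}\ge N_{\rm named}\ge cdK$. The upper bounds follow from Appendix C.1, Proposition C.1, and Lemma A.3. □

*Proof of Corollary 3.3.* Here $K\asymp d$. If $\beta<1$, then

$$\widetilde p\le K^{-1}\mathbb E\big[(1+|Q_e\zeta|^2/r)^2L_e\big]\le C/K,$$

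because this Gaussian integral has fixed dimension and converges. By (9), $N_{\rm unnamed}\ge cdK^2$, and AIPCA matches this bound.

If $\beta\ge1$, then $\psi\ge0$ gives $\Lambda\le K^{1/\beta}$. Taking $t=(1-1/\log d)/\beta$ in (4) gives $\Lambda\ge cK^{1/\beta}(\log d)^{-r/2}$. Now apply Theorem 3.2. □

## D EXACT MOMENT RISK

Work in the regime of Theorem 5.1. For a fixed unit vector $(c_1,c_2)$, put

$$\mathcal W=\sqrt{N/d}\,\big[c_1\{\widehat C_x-(1-\eta/K)I\}-c_2\{\widehat C_y-(1+\beta/K)I\}\big].$$

**Lemma D.1.** In operator norm,

$$\mathcal W=\mathcal W_0+\vartheta uu^{\mathrm T}+o_{\mathbb P}(1),\qquad \vartheta=\sqrt\nu\,(c_1\eta+c_2\beta).$$

The matrix $\mathcal W_0$ is orthogonally invariant. Its spectral distribution tends to the semicircle law on $[-2,2]$, and its extreme eigenvalues tend to $\pm2$.

*Proof.* Write $y_i=g_i'+(\sqrt{1+\beta}-1)P_{e_i}g_i'$, with $g_i'$ standard Gaussian. With probability $1-o(1)$, all channel counts satisfy $|n_e/N-1/K|\le C\sqrt{d/(NK)}$.

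Condition on such names. For unit $z$, the difference $(z^{\mathrm T}y_i)^2-(z^{\mathrm T}g_i')^2$ has subexponential norm at most $C|P_{e_i}z|$. Moreover, $\sum_i|P_{e_i}z|^2\le2N/K$. Bernstein's inequality and a sphere net give

$$\widehat C_y=\frac1N\sum_ig_i'g_i'^{\mathrm T}+\frac\beta K(I-uu^{\mathrm T})+O_{\mathbb P}\Big(\sqrt{\frac d{NK}}+\frac dN\Big).$$

The analogous statement holds for $x_i$, with $-\eta$ in place of $\beta$. This proves the expansion, with

$$\mathcal W_0=\sqrt{N/d}\,\{c_1(\mathsf G\mathsf G^{\mathrm T}/N-I)-c_2(\mathsf G'\mathsf G'^{\mathrm T}/N-I)\}$$

for independent standard Gaussian $d\times N$ matrices $\mathsf G,\mathsf G'$.

As $N/d\to\infty$, each normalized Wishart term has a semicircle limit (Bai & Yin, 1988). Independent orthogonally invariant matrices with bounded norms and limiting spectra are asymptotically free (Collins & Śniady, 2006). Hence $\mathcal W_0$ has the stated spectral limit.

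The singular values of $\mathsf G,\mathsf G'$ are $\sqrt N+O_{\mathbb P}(\sqrt d)$. It follows that

$$\lambda_{\max}(\mathcal W_0)=\frac2{\sqrt d}\max_{|z|=1}\big\{c_1(|\mathsf G^{\mathrm T}z|-\sqrt N)-c_2(|\mathsf G'^{\mathrm T}z|-\sqrt N)\big\}+o_{\mathbb P}(1).$$

For continuous $F$, the comparison inequalities of Slepian (plus sign) and Gordon (1985) (minus sign) give

$$\mathbb E\max_{|z|=1}\{\pm|\mathsf G^{\mathrm T}z|+F(z)\}\le\pm\mathbb E|g_N|+\mathbb E\max_{|z|=1}\{g_d^{\mathrm T}z+F(z)\}.$$

Here $g_N,g_d$ are standard Gaussian vectors of the indicated dimensions. Applying this once to each matrix bounds the expected maximum by $\sqrt d+O(1)$. Gaussian concentration gives $\lambda_{\max}(\mathcal W_0)\le2+o_{\mathbb P}(1)$, and the semicircle law gives the matching lower bound. Reverse both signs for the bottom edge. □

*Proof of Theorem 5.1: lower bound.* Choose $(c_1,c_2)=(\eta,\beta)/\sqrt{\beta^2+\eta^2}$, so that $\vartheta=\sqrt\lambda$. In Appendix B.3, we now have $G=\operatorname{diag}(-\eta I,\beta I)/K+O(K^{-2})$. Since $mr=o(d^2)$, the definition of $\mathsf s^G$ and (10) give

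$$\mathsf s_T/d=\sqrt\lambda\,(I-uu^{\mathrm T})\mathcal Wu+o_{L^2}(1).$$

Also $u^{\mathrm T}\mathcal Wu$ has mean $\sqrt\lambda+o(1)$ and variance $2/d$. Put $\mathcal H=(1+\lambda)I-\sqrt\lambda\,\mathcal W$. For uniformly bounded $A(T)$, identity (8) becomes

$$\mathbb E[u^{\mathrm T}\mathcal HAu]=d^{-1}\mathbb E\operatorname{tr}A+o(1). \tag{18}$$

Fix $\gamma>0$. Let $\Pi$ be the spectral projector of $\mathcal H$ on $[\gamma,\infty)$. Let $A_\gamma$ be the inverse of $\mathcal H$ on that range and zero elsewhere. Taking $A=A_\gamma$ in (18) gives

$$\mathbb E|\Pi u|^2\longrightarrow I_\gamma:=\int_{-2}^2\frac{\mathbf 1\{1+\lambda-\sqrt\lambda\,t\ge\gamma\}}{1+\lambda-\sqrt\lambda\,t}\,\frac{\sqrt{4-t^2}}{2\pi}\,dt.$$

For any estimator $\widehat u(T)$, taking $A=A_\gamma\widehat u\widehat u^{\mathrm T}$ gives $\mathbb E[(u^{\mathrm T}\Pi\widehat u)(\widehat u^{\mathrm T}u)]=o(1)$. Its expected squared overlap $\rho$ therefore satisfies

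$$\rho=\mathbb E\big[\{u^{\mathrm T}(I-\Pi)\widehat u\}(\widehat u^{\mathrm T}u)\big]+o(1)\le\sqrt{(1-I_\gamma)\rho}+o(1).$$

The errors are uniform over estimators, so $\liminf\mathcal R_{\rm mom}\ge I_\gamma$. As $\gamma\downarrow0$, the semicircle Stieltjes transform at $\sqrt\lambda+1/\sqrt\lambda$ gives $I_\gamma\uparrow\min(1,1/\lambda)$.

*Risk of AIPCA.* Both $E_x=\widehat C_x-I$ and $E_y=\widehat C_y-I$ have norm $O_{\mathbb P}(1/K)$. Since $w/v=\beta/\eta$, a positive multiple of $\widehat D^{-1/2}\widehat S^\alpha\widehat D^{-1/2}$ equals

$$I-\frac{\beta E_x-\{\alpha(\beta+\eta)-\eta\}E_y}{\beta+\eta}+O_{\mathbb P}(K^{-2}).$$

Choose $(c_1,c_2)$ to be the unit vector in the direction $(\beta,\ \alpha(\beta+\eta)-\eta)$. Then $\vartheta=\sqrt{\lambda_\alpha}$. The bottom eigenvector $z$ of the displayed matrix satisfies $z^{\mathrm T}\mathcal Wz\ge\lambda_{\max}(\mathcal W)-o_{\mathbb P}(1)$. Up to sign, it differs from the AIPCA direction by $o_{\mathbb P}(1)$.

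Benaych-Georges & Nadakuditi (2011, Theorem 2.1) applies to orthogonally invariant matrices with the spectral and edge limits in Lemma D.1. For each fixed $t$, it gives

$$\lambda_{\max}(\mathcal W+tuu^{\mathrm T})\xrightarrow{\mathbb P}F(\vartheta+t),\qquad F(a)=\begin{cases}2,&a\le1,\\ a+1/a,&a>1.\end{cases}$$

On the other hand,

$$\lambda_{\max}(\mathcal W+tuu^{\mathrm T})\ge\lambda_{\max}(\mathcal W)+t(z^{\mathrm T}u)^2-o_{\mathbb P}(1).$$

The function $F$ is differentiable. Letting $t\to0$ from both sides shows that $(z^{\mathrm T}u)^2\to F'(\vartheta)=(1-1/\lambda_\alpha)_+$ in probability. The loss is bounded, so its expectation converges, and equivariance makes it independent of $U$.

At $\alpha=\alpha_*$, the vector $(c_1,c_2)$ is proportional to $(\eta,\beta)$. Hence $\lambda_{\alpha_*}=\lambda$, which matches the lower bound. □
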